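# Simplicial variances, concavity and the least order of a separating kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2\le k\le d$. The simplicial $k$-variance of a distribution on $\mathbb R^d$ is the expectation of a kernel of $k+1$ points. It is positive exactly when the distribution has dimension at least $k$, and its $k$-th root is concave. The associated Jeffreys-Bregman divergence identifies means and covariances, but nothing more. We ask whether another continuous non-negative kernel can keep the first two properties and identify whole distributions. With $k+1$ points this is impossible. Concavity of any power larger than $1/(k+1)$ forces a weighted squared volume, whose expectation depends only on one $(d+1)\times(d+1)$ moment matrix. Under Euclidean invariance it forces a multiple of the simplicial variance. The threshold $1/(k+1)$ is exact. With $k+2$ points it is possible: we construct an explicit bounded kernel, not shift-invariant, whose divergence vanishes only between equal distributions.

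**Keywords** dispersion; generalised variance; potential; Bregman divergence; concavity; Lorentzian polynomial

**MSC** 62H05, 62B10, 94A17

## 1. Introduction

When multivariate data may lie in a subspace of small dimension, it is useful to have a measure of scatter that reacts to this dimension. Pronzato, Wynn and Zhigljavsky [11, 12] proposed the simplicial $k$-variance $\psi_k(\mu)$, the mean squared volume of a simplex whose $k+1$ vertices are drawn independently from $\mu$. It has two notable properties. First, $\psi_k(\mu)>0$ exactly when the covariance matrix of $\mu$ has rank at least $k$. Second, the standardised version $\psi_k^{1/k}$ is concave, so that the scatter of a mixture is at least the average scatter of its components.

In [12], the potentials of $\psi_k$ are used to define a distance $\Delta_k$ between distributions. Theorem 7 of that paper, proved through the concavity of the $k$-th root, shows that for $k\ge2$ and ranks at least $k$ this distance identifies means and covariances. It cannot identify anything else. A natural way to improve the result is to replace the squared volume by another kernel, within the class of integral measures of dispersion of [12, Section 2.2]. For $k=1$ this costs nothing: the kernel $\|x_0-x_1\|$ gives a concave functional and leads to the energy distance. For $k\ge2$, other powers of the volume are proposed in [11], their extremal measures are studied in [3, 10], and their use for separating distributions is suggested in [13, Section 4.2].

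We show that for $k\ge2$ every such improvement has a cost. If a continuous non-negative kernel of $k+1$ points detects dimension $k$ and separates distributions, then no power of its expectation larger than $1/(k+1)$ is concave. No invariance or smoothness is assumed. The argument also characterises $\psi_k$, and gives a converse to the extension in [12] of the results of Wilks and van der Vaart. We then show that one additional point is enough to recover the exponent $1/k$, so that the least possible number of points is exactly $k+2$. Our kernel of $k+2$ points is not shift-invariant. If that invariance is imposed, we show that the least number lies between $k+2$ and $2k$, which determines it only for $k=2$.

The first part of the proof is related to the theory of Lorentzian polynomials [5]. The proportionality relation (3) below is a form of the degenerate three-term relation in [1, Lemma 4.2], which goes back to [4] for stable polynomials. Its use for determining coefficients up to rescaling follows the idea of the Tutte group [6], applied to finite matroids in [1, 16]. That theory leads to the exponent $1/(k+1)$, and our concern is with larger exponents. The construction uses the concavity of quotients of hyperbolic polynomials [2, 9].

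Section 2 states the main theorem and describes the kernels of $k+1$ points that give a non-negative distance. The lower bound and its consequences are proved in Section 3. Section 4 contains three examples, and two lemmas needed for the first of them are proved in the Appendix.

## 2. Integral measures that detect dimension

### 2.1. Notation

- $k$ and $d$ are integers with $2\le k\le d$.
- $\mathscr P$ is the set of Borel probability measures on $\mathbb R^d$, and $\mathscr F$ is the subset of those with finite support.
- $\mathscr P_k$ and $\mathscr F_k$ are the subsets of measures whose support has an affine hull of dimension at least $k$.
- $\Sigma_\mu$ is the covariance matrix of $\mu$, $\mu_A$ is the uniform measure on a finite set $A$, and $\ell(\nu)=\nu(\mathbb R^d)$ for a signed measure $\nu$.
- A $j$-flat is an affine subspace of dimension $j$. A basis of it is a set of $j+1$ affinely independent points in it. The affine hull of $A$ is $\operatorname{aff}(A)$.
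- $\mathscr V_k(x_0,\dots,x_k)$ is the $k$-dimensional volume of the simplex with vertices $x_0,\dots,x_k$.
- $\hat x=(1,x^\top)^\top\in\mathbb R^{d+1}$ for $x\in\mathbb R^d$.
- $e_j(M)$ is the $j$-th elementary symmetric function of the eigenvalues of $M$, and $\nabla e_j(M)$ is its gradient.
- $\operatorname{adj}(G)$ is the transposed matrix of cofactors of $G$, whether or not $G$ is singular. Norms of matrices and tensors are Hilbert-Schmidt norms.

### 2.2. Order, concavity exponent and distance

An *integral measure of order $m$* is a functional
$$\psi(\mu)=\int\cdots\int\phi(x_1,\dots,x_m)\,\mu(\mathrm dx_1)\cdots\mu(\mathrm dx_m)$$
whose kernel $\phi$ is continuous, symmetric and non-negative. We write $\Phi(\nu_1,\dots,\nu_m)$ for the corresponding multilinear form. In Sections 2 and 3 all measures, signed or not, have finite support.

The potential of $\mu$ is $P_\mu(x)=\Phi(\delta_x,\mu,\dots,\mu)$. When $\psi(\mu_1),\psi(\mu_2)>0$, the Jeffreys-Bregman divergence of $\ln\psi$ is
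$$\Delta_\psi(\mu_1,\mu_2)=\frac m2\left[\frac{\mathsf E_{\mu_2}\{P_{\mu_1}(X)\}}{\psi(\mu_1)}+\frac{\mathsf E_{\mu_1}\{P_{\mu_2}(X)\}}{\psi(\mu_2)}\right]-m
=-\frac12\int_0^1\frac{\mathrm d^2}{\mathrm d\alpha^2}\ln\psi[(1-\alpha)\mu_1+\alpha\mu_2]\,\mathrm d\alpha. \tag{1}$$
For $\phi=\mathscr V_k^2$ we recover $\psi_k$ and the distance $\Delta_k$ of [12].

We say that $\psi$ *detects dimension $k$* if, for $\mu\in\mathscr F$, we have $\psi(\mu)>0$ exactly when $\mu\in\mathscr F_k$. Such a $\psi$ is *separating* if $\Delta_\psi(\mu_1,\mu_2)>0$ for all $\mu_1\ne\mu_2$ in $\mathscr F_k$.

**Theorem 1.** *Let $2\le k\le d$ and $\tau>0$. Consider the integral measures $\psi$ that detect dimension $k$, are separating, and have $\psi^\tau$ concave on $\mathscr F$.*

*(i) If $\tau\le1/(k+1)$, their least order is $k+1$.*

*(ii) If $1/(k+1)<\tau\le1/k$, their least order is $k+2$.*

*(iii) If $\tau>1/k$, there are none.*

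*Proof.* Suppose that $\psi$ detects dimension $k$. Since $\phi\ge0$, the kernel vanishes on every tuple contained in a $(k-1)$-flat. Hence $m\ge k+1$. For the same reason, $\psi[(1-\alpha)\delta_x+\alpha\mu]=O(\alpha^k)$ as $\alpha\to0$. Concavity bounds the $\tau$-th power of this quantity below by $\alpha\psi^\tau(\mu)$, and taking $\mu\in\mathscr F_k$ gives (iii).

The lower bound in (ii) is Theorem 3. Concavity of $\psi^\tau$ implies that of all smaller positive powers, so the upper bounds in (ii) and (i) follow from Theorem 4 and Section 4.2, respectively. ∎

The substance of the theorem is (ii); part (i) follows from classical convex geometry.

### 2.3. Kernels of order $k+1$

Until the end of Section 3, $\psi$ has order $k+1$ and detects dimension $k$. For a set $T$ of $k+1$ points, $\psi(\mu_T)$ is then a fixed positive multiple of $\phi(T)$. Thus $\phi$ is positive exactly on affinely independent tuples.

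We call $\psi$ quasi-concave if $\psi[(1-\alpha)\mu_1+\alpha\mu_2]\ge\min\{\psi(\mu_1),\psi(\mu_2)\}$ for all $\mu_1,\mu_2\in\mathscr F$ and $\alpha\in[0,1]$. For a set $A=\{a_1,\dots,a_{k-1}\}$ of affinely independent points, put
$$K_A(\nu,\nu')=\Phi(\delta_{a_1},\dots,\delta_{a_{k-1}},\nu,\nu').$$

**Lemma 1.** *Suppose that $\psi$ is quasi-concave. Let $\zeta$ be a positive measure with $K_A(\zeta,\zeta)>0$, and let $\nu$ be a signed measure with $K_A(\nu,\zeta)=0$. Then $K_A(\nu,\nu)\le0$. If equality holds, then $K_A(\nu,\delta_z)=0$ for every $z\in\mathbb R^d$.*

*Proof.* The kernel vanishes when two arguments coincide. Therefore, for any positive measure $\xi$,
$$\psi[(1-\epsilon\ell(\xi))\mu_A+\epsilon\xi]=c\,\epsilon^2K_A(\xi,\xi)+O(\epsilon^3),$$
where $c>0$ depends only on $k$. The argument of $\psi$ is affine in $\xi$, so $K_A(\xi,\xi)$ is quasi-concave on positive measures.

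If the support of $\zeta$ contains that of $\nu$, then $\zeta\pm t\nu$ are positive for small $t$. The quadratic form takes the value $K_A(\zeta,\zeta)+t^2K_A(\nu,\nu)$ at both, which gives $K_A(\nu,\nu)\le0$. In general, take positive measures $\zeta_n\to\zeta$ whose support is the union of the two supports, and apply this to $\zeta_n$ and $\nu-\zeta_nK_A(\nu,\zeta_n)/K_A(\zeta_n,\zeta_n)$.

Thus $K_A$ is negative semi-definite on the $K_A$-orthogonal complement of $\zeta$. By the Cauchy-Schwarz inequality, a null vector in this complement is orthogonal to the whole complement. It is also orthogonal to $\zeta$, and hence to every signed measure. ∎

**Corollary 1.** *The following are equivalent: (a) $\psi^{1/(k+1)}$ is concave on $\mathscr F$; (b) $\Delta_\psi\ge0$ on $\mathscr F_k\times\mathscr F_k$; (c) $\psi$ is quasi-concave.*

*Proof.* Formula (1) shows that (a) implies (b). Applied to subsegments, it shows that (b) implies concavity of $\ln\psi$ on $\mathscr F_k$, and hence (c).

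To obtain (a) from (c), we use the following result of [5, Section 2]. Consider a multi-affine homogeneous polynomial of degree $r$ with non-negative coefficients, whose monomials are indexed by the bases of a matroid. If each of its partial derivatives of order $r-2$ is a quadratic form with at most one positive eigenvalue, then its $r$-th root is concave on the positive orthant.

Apply this to $\Phi(\xi,\dots,\xi)$ as a polynomial in the weights of $\xi$ on a finite set. Unless it is zero, its monomials are indexed by the affinely independent $(k+1)$-subsets, which are the bases of a matroid. Its non-zero derivatives of order $k-1$ are positive multiples of the forms $K_A$, so Lemma 1 gives the eigenvalue condition. ∎

The requirement that $\Delta_\psi$ be non-negative already restricts the kernel severely.

**Theorem 2.** *Let $\psi$ have order $k+1$, detect dimension $k$ and be quasi-concave. There exist $\gamma\in(0,2]$, a continuous function $w>0$ on $\mathbb R^d$ and a function $g>0$ on $k$-flats such that*
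$$\phi(x_0,\dots,x_k)=g(E)\,\mathscr V_k^\gamma(x_0,\dots,x_k)\prod_{i=0}^kw(x_i) \tag{2}$$
*whenever $x_0,\dots,x_k$ lie in the $k$-flat $E$.*

*Proof.* Let $(A,y)$ and $(A,y')$ be bases of the same $(k-1)$-flat $F$, and take $z\notin F$. The equality case of Lemma 1 applies to
$$\zeta=\delta_y+\delta_z,\qquad \nu=\delta_{y'}-\frac{\phi(A,y',z)}{\phi(A,y,z)}\,\delta_y.$$
It shows that $\phi(A,y,\cdot)$ and $\phi(A,y',\cdot)$ are proportional. Any two bases of $F$ are connected by exchanges of single points, so
$$\phi(B,\cdot)\ \propto\ \phi(B',\cdot)\quad\text{on }\mathbb R^d,\text{ for all bases }B,B'\text{ of }F. \tag{3}$$

*Step 1: one simplex.* Let $T=\{x_0,\dots,x_k\}$ be a basis of a $k$-flat $E$, with barycentric coordinates $t_0,\dots,t_k$. For $x\in E$, put $\phi_i(x)=\phi(T\setminus\{x_i\},x)$. If $i\ne j$, $t_it_j\ne0$ and $A=T\setminus\{x_i,x_j\}$, then
$$\frac{\phi_i(x)}{\phi_j(x)}=\frac{\phi(A,x,x_j)}{\phi(A,x,x_i)}.$$
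By (3) this depends only on $\operatorname{aff}(A,x)$, that is, on $s=t_i/t_j$. Denote it by $\chi_{ij}(s)$.

Since $k\ge2$, there is a third index $l$. Taking $(t_i,t_j,t_l)=(s,1,-s)$ shows that $\chi_{ij}$ is positive and continuous on $\mathbb R\setminus\{0\}$ and tends to zero at $0$. Taking $(t_i,t_j,t_l)$ proportional to $(st,t,1)$ gives
$$\chi_{ij}(s)\chi_{jl}(t)=\chi_{il}(st),$$
first when $st+t+1\ne0$, and then for all non-zero $s,t$ by continuity. Setting $s=1$ or $t=1$ shows that the functions $\chi_{ij}/\chi_{ij}(1)$ all coincide. This common function is positive, continuous and multiplicative, and tends to zero at $0$. It is therefore $|s|^{\gamma_T}$ with $\gamma_T>0$.

The functions $\phi_i/|t_i|^{\gamma_T}$ are thus mutually proportional. They are positive and continuous on the open sets $\{t_i\ne0\}$, which cover $E$ and have a dense intersection. Hence there is a continuous $w_T>0$ on $E$ such that, for each $k$-point subset $B$ of $T$,
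$$\phi(B,x)\ \propto\ w_T(x)\operatorname{dist}(x,\operatorname{aff}B)^{\gamma_T},\qquad x\in E. \tag{4}$$

*Step 2: one flat.* Suppose that two bases $T,T'$ of $E$ share $k$ points $B$. Letting $x$ approach $\operatorname{aff}B$ in (4) gives $\gamma_T=\gamma_{T'}$, and then $w_T\propto w_{T'}$. We may therefore use a single pair $\gamma_E,w_E$ for all bases of $E$. By (4), the ratio
$$\frac{\phi(T)}{\mathscr V_k^{\gamma_E}(T)\prod_{x\in T}w_E(x)}$$
does not change when one point of $T$ is exchanged. It is thus constant on the bases of $E$.

*Step 3: different flats.* Let two $k$-flats $E,E'$ meet in a $(k-1)$-flat $F$, and fix $z\in E\setminus F$ and $z'\in E'\setminus F$. By (3), $\phi(B,z)/\phi(B,z')$ is the same for all bases $B$ of $F$. Hence
$$\mathscr V_{k-1}^{\gamma_E-\gamma_{E'}}(B)\prod_{x\in B}\frac{w_E(x)}{w_{E'}(x)}$$
is a positive constant. Letting two points of $B$ merge gives $\gamma_E=\gamma_{E'}$. Moving one point then shows that $w_E/w_{E'}$ is constant on $F$.

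By exchanging points of bases, any two $k$-flats can be joined by a chain in which consecutive members meet in a $(k-1)$-flat. If both contain $x$ and $y$, all members of the chain can be chosen to contain $x$ and $y$. So $\gamma_E=\gamma$ is constant, and $w_E(x)/w_E(y)$ does not depend on $E\ni x,y$. Define $w(x)=w_E(x)/w_E(0)$ for any $E\ni0,x$. The three points $0,x,y$ always lie in a $k$-flat, so $w\propto w_E$ on every $E$. This gives (2).

For continuity, let $(x,y,C)$ be $k+1$ affinely independent points. For $x'$ near $x$ and $b=(x'+y)/2$, formula (2) gives $w(x')/w(y)=\phi(x',b,C)/\phi(y,b,C)$, which is continuous in $x'$.

*Step 4: $\gamma\le2$.* Take $a\in A$ and $h_1,h_2$ such that $(A,a+h_1,a+h_2)$ is affinely independent. For $h$ in the span of $h_1,h_2$, put $\xi_h=\delta_{a+h}/w(a+h)$. Then $K_A(\xi_h,\xi_{h'})=c|\det(h,h')|^\gamma$, with $c>0$ and the determinant taken in the basis $h_1,h_2$. For
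$$\zeta=\xi_{h_1}+\xi_{h_2},\qquad\nu=\xi_{h_1+h_2}+\xi_{h_1-h_2}-2\zeta,$$
we find $K_A(\nu,\zeta)=0$ and $K_A(\nu,\nu)=c(2^{\gamma+1}-8)$. Lemma 1 gives $\gamma\le2$. ∎

## 3. A lower bound on the order

### 3.1. From concavity to second moments

We use Fréchet's classical theorem: a continuous function $q$ on $\mathbb R^d$ satisfying $q(x)-3q(x+h)+3q(x+2h)-q(x+3h)=0$ for all $x,h$ is a polynomial of degree at most two.

**Theorem 3.** *Let $\psi$ have order $k+1$ and detect dimension $k$. Suppose that $\psi^\tau$ is concave on $\mathscr F$ for some $\tau>1/(k+1)$. Then (2) holds with $\gamma=2$ and $w=1/q$, where $q$ is a positive polynomial of degree at most two. Moreover, $\psi(\mu)$ is a polynomial in the entries of*
$$\int\frac{\hat x\hat x^\top}{q(x)}\,\mu(\mathrm dx). \tag{5}$$
*In particular, $\psi$ is not separating: for every $\mu\in\mathscr F_k$ with more than $(d+1)(d+2)/2$ atoms, there is $\mu'\ne\mu$ with the same support and $\Delta_\psi(\mu,\mu')=0$.*

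*Proof.* The functional is quasi-concave, so Theorem 2 applies.

*Step 1: null directions have zero mass.* For $\mu\in\mathscr F_k$, put $H(\nu,\nu')=\Phi(\nu,\nu',\mu,\dots,\mu)$. If $\ell(\xi)=0$ and $\xi$ is carried by the support of $\mu$, the second derivative of $\psi^\tau(\mu+t\xi)$ at $t=0$ is non-positive. This reads
$$k\,H(\mu,\mu)H(\xi,\xi)\le(1-\tau)(k+1)\,H(\xi,\mu)^2. \tag{6}$$
The restriction on the support can be dropped: mix $\mu$ with a small multiple of the uniform measure on the support of $\xi$, and pass to the limit.

Suppose that $H(\nu,\nu)=H(\nu,\mu)=0$ and $\ell(\nu)\ne0$. For $\xi=\mu-\nu/\ell(\nu)$, all three values of $H$ in (6) equal $\psi(\mu)>0$. This gives $\tau\le1/(k+1)$, a contradiction. Therefore
$$H(\nu,\nu)=H(\nu,\mu)=0\quad\Longrightarrow\quad\ell(\nu)=0. \tag{7}$$

*Step 2: a null direction on eight points.* Call $v\in\mathbb R^{d+1}$ admissible if its first coordinate $s$ is non-zero, so that $v=s\hat x$ for a unique $x$. For such $v$, put
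$$L(v)=\frac{|s|^\gamma}{w(x)},\qquad\varepsilon_v=L(v)\,\delta_x.$$
Let $E$ be a $k$-flat, and let $\hat E$ be the span of $\{\hat x:x\in E\}$. By (2), for admissible $v_0,\dots,v_k\in\hat E$,
$$\Phi(\varepsilon_{v_0},\dots,\varepsilon_{v_k})=c_E\,|\det(v_0,\dots,v_k)|^\gamma, \tag{8}$$
where the determinant is taken in $\hat E$.

Take linearly independent admissible vectors $h_i=s_i\hat x_i\in\hat E$, $i=0,1,2$. Complete $x_0,x_1,x_2$ to a basis $T$ of $E$, and let $\mu=\mu_T$. For $I\subseteq\{0,1,2\}$ write $h_I=\sum_{i\in I}h_i$. For $v\in\hat E$ with all $v+h_I$ admissible, define
$$\nu=\sum_{I\subseteq\{0,1,2\}}(-1)^{|I|}\varepsilon_{v+h_I}.$$

Every $(k-1)$-point subset $A$ of $T$ contains some $x_i$ with $i\le2$. A determinant with a column $\hat x_i$ is unchanged when $h_i$ is added to another column. By (8), the eight terms of $K_A(\nu,\delta_z)$ therefore cancel in pairs, for every $z\in E$. Since $H$ is a multiple of the sum of these $K_A$, we get $H(\nu,\delta_z)=0$ on $E$. Both $\mu$ and $\nu$ are carried by $E$, so (7) yields
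$$\sum_I(-1)^{|I|}L(v+h_I)=0.$$

Any two admissible vectors $v,h$ lie in some $\hat E$. Letting $h_0,h_1,h_2\to h$ in $\hat E$, we obtain
$$L(v)-3L(v+h)+3L(v+2h)-L(v+3h)=0 \tag{9}$$
whenever the four arguments are admissible. By continuity, this remains true when the first coordinate of $h$ is zero.

Taking $v=sh$ in (9) and letting $s\to-1$ gives $1+3-2^\gamma=0$, so $\gamma=2$. Taking $v=\hat x$ and $h$ with first coordinate zero shows, by Fréchet's theorem, that $q=1/w$ is a polynomial of degree at most two.

*Step 3: dependence on the flat.* Let $y_s=y+sh$, where $(A,y_0,y_1)$ is affinely independent, and put $\xi_s=q(y_s)\delta_{y_s}$. By (2), $K_A(\xi_s,\xi_t)=c(s-t)^2$ with $c>0$. The equality case of Lemma 1 thus applies to
$$\zeta=\xi_0+\xi_1,\qquad\nu=\xi_0-3\xi_1+3\xi_2-\xi_3.$$
For every $z\in\mathbb R^d$, the third difference of $q(\cdot)\phi(A,\cdot,z)$ at $y$ with step $h$ therefore vanishes. The triples $(A,y,h)$ considered are dense, so this holds for all triples.

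By Fréchet's theorem and symmetry, $\phi(x_0,\dots,x_k)\prod_iq(x_i)$ is a polynomial of degree at most two in each argument separately. Interpolating in one argument at a time expresses it as a finite sum of products $p_0(x_0)\cdots p_k(x_k)$ of such polynomials. Hence $\psi$ is a polynomial in (5).

Finally, the entries of $\hat x\hat x^\top/q(x)$ span a space of dimension $(d+1)(d+2)/2$, which contains the constant $1=q/q$. If $\mu$ has more atoms than this, its support carries a signed measure $\nu\ne0$ that annihilates this space. Then $\psi(\mu+t\nu)$ is constant, and (1) gives $\Delta_\psi(\mu,\mu+t\nu)=0$ for small $t$. ∎

Consider for instance the family $(\mathsf E_\mu\{\mathscr V_k^\gamma\})^\tau$, $\gamma,\tau>0$, introduced in [11]. Theorem 2 excludes concavity for every $\tau$ when $\gamma>2$. Theorem 3 excludes it for every $\tau>1/(k+1)$ when $\gamma<2$, however close $\gamma$ is to $2$. At $\gamma=2$, concavity holds up to $\tau=1/k$.

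### 3.2. A characterisation of simplicial variances

We recall that a non-negative quasi-concave homogeneous polynomial of degree $k$ on a convex cone, if positive in the interior, has a concave $k$-th root.

**Corollary 2.** *Let $\psi$ have order $k+1$, detect dimension $k$ and be shift-invariant. The set of $\tau>0$ for which $\psi^\tau$ is concave on $\mathscr F$ is one of*
$$\emptyset,\qquad(0,1/(k+1)],\qquad(0,1/k].$$
*In the last case, $\psi(\mu)$ is a homogeneous polynomial of degree $k$ in $\Sigma_\mu$. If $\psi$ is also rotation-invariant, the last case occurs if and only if $\psi=c\,\psi_k$ for some $c>0$.*

*Proof.* If the set is not empty, it contains $(0,1/(k+1)]$ by Corollary 1. It contains nothing above $1/k$, by the argument for Theorem 1(iii). Suppose that it contains some $\tau>1/(k+1)$, and apply Theorem 3.

The kernel is shift-invariant, since $\phi(T)\propto\psi(\mu_T)$. For a shift $h$ parallel to $\operatorname{aff}(T)$, formula (2) gives $\prod_{x\in T}q(x+h)=\prod_{x\in T}q(x)$. Shrinking $T$ to a point shows that $q$ is constant. Thus $\psi$ is a polynomial in the first two moments, and by shift-invariance $\psi(\mu)=\Psi(\Sigma_\mu)$ for a polynomial $\Psi$. Also, $g$ takes equal values on parallel flats. Hence $\phi(\lambda T)=\lambda^{2k}\phi(T)$, and $\Psi$ is homogeneous of degree $k$.

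Restriction to centred measures shows that $\Psi$ is quasi-concave on non-negative definite matrices. So $\Psi^{1/k}$ is concave. Being homogeneous and non-negative, it is also increasing for the Loewner order. The covariance of a mixture dominates the mixture of the covariances, and therefore $\psi^{1/k}$ is concave.

Under rotation-invariance $g$ is constant, so $\psi=c\psi_k$. Conversely, $\psi_k^{1/k}$ is concave by [11, Theorem 3.1]. ∎

### 3.3. A converse to results of Wilks and van der Vaart

Theorem 5 of [12], which extends [15, 17], states that the minimum of the simplicial potential is $\psi_k(\mu)/(k+1)$. Among kernels that give a non-negative distance, an identity of this type also forces squared volumes.

**Corollary 3.** *Let $\psi$ have order $k+1$, detect dimension $k$ and satisfy $\Delta_\psi\ge0$. Suppose that $\inf_xP_\mu(x)=c\,\psi(\mu)$ for all $\mu\in\mathscr F$ and some constant $c>0$. Then the conclusions of Theorem 3 hold. If $\psi$ is also invariant under shifts and rotations, it is a multiple of $\psi_k$.*

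*Proof.* By Corollary 1, $\psi$ is quasi-concave. For fixed $x$ and positive $\xi$,
$$\Phi(\delta_x,\xi,\dots,\xi)=\lim_{\epsilon\to0+}\frac{\psi[(1-\epsilon\ell(\xi))\delta_x+\epsilon\xi]}{(k+1)\epsilon^k}.$$
On any finite set, this is a quasi-concave homogeneous polynomial of degree $k$ in the weights of $\xi$, with non-negative coefficients. So $P_\mu^{1/k}(x)$ is concave in $\mu$. Taking the infimum over $x$ shows that $\psi^{1/k}$ is concave, and Theorem 3 and Corollary 2 apply. ∎

## 4. Examples

### 4.1. A separating kernel of order $k+2$

Put
$$u(x)=\frac{\hat x}{\|\hat x\|},\qquad c(x,y)=u(x)^\top u(y),\qquad\kappa(t)=\frac t{2-t^2},\qquad\beta=\frac1{16d+4}.$$
For $1\le j\le d$ and points $x_0,\dots,x_{j+1}$, let $G$ be the matrix with entries $c(x_i,x_l)$, and let $\kappa[G]$ be obtained by applying $\kappa$ to each entry. We denote by $\theta_j$ the integral measure of order $j+2$ with kernel
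$$\frac1{(j+2)!}\operatorname{Tr}\Big[\operatorname{adj}(G)\big\{(1-\beta)I+\beta\,\kappa[G]\big\}\Big]. \tag{10}$$
This kernel is symmetric, continuous and bounded, so $\theta_j$ is defined and weakly continuous on all of $\mathscr P$.

**Theorem 4.** *Let $2\le k\le d$. The kernel (10) is non-negative, $\theta_k(\mu)>0$ exactly when $\mu\in\mathscr P_k$, and $\theta_k^{1/k}$ is concave on $\mathscr P$. For $\mu_1,\mu_2\in\mathscr P_k$ and $\nu=\mu_2-\mu_1$,*
$$\Delta_{\theta_k}(\mu_1,\mu_2)\ \ge\ \frac1{32d+8}\iint\frac{c(x,y)^2}{2-c(x,y)^2}\,\nu(\mathrm dx)\,\nu(\mathrm dy), \tag{11}$$
*and the right-hand side is positive unless $\mu_1=\mu_2$.*

*Proof.* For a unit vector $v\in\mathbb R^{d+1}$, define
$$f(v)=\big(\sqrt{\omega_i}\,v^{\otimes(2i+1)}\big)_{i\ge0},\qquad\omega_i=2^{-i-1},$$
an element of a Hilbert direct sum of tensor spaces. Then $\langle f(v),f(v')\rangle=\kappa(v^\top v')$ and $\|f(v)\|=1$. The matrix in braces in (10) is therefore positive definite. The matrix $\operatorname{adj}(G)$ is non-negative definite, and is non-zero exactly when $\operatorname{rank}(G)\ge j+1$. So (10) is non-negative, and is positive exactly when the points span a flat of dimension at least $j$. By continuity, $\theta_j>0$ exactly on $\mathscr P_j$.

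Write $u=u(x)$ and set
$$M=\int uu^\top\,\mathrm d\mu,\qquad N=\int u\,f(u)^\top\,\mathrm d\mu.$$
Let $U_1,U_2,\dots$ be independent copies of $u(X)$, where $X\sim\mu$. The Binet-Cauchy formula gives
$$\mathsf E\|U_1\wedge\dots\wedge U_{j+1}\|^2=(j+1)!\,e_{j+1}(M).$$
The corresponding integral identity holds for any finite measure on $\mathbb R^{d+1}$ with bounded support. Differentiating it in the direction of a point mass and polarising, we obtain
$$\mathsf E\langle a\wedge U_1\wedge\dots\wedge U_j,\ b\wedge U_1\wedge\dots\wedge U_j\rangle=j!\,a^\top\nabla e_{j+1}(M)\,b.$$
The diagonal entries of $\operatorname{adj}(G)$ are Gram determinants of $j+1$ vectors. For $i\ne l$, the $(i,l)$ entry is $-\langle u(x_i)\wedge W,u(x_l)\wedge W\rangle$, where $W$ is the exterior product of the other $j$ vectors. Summing over the entries, and using $\kappa(1)=1$, gives
$$\theta_j(\mu)=e_{j+1}(M)-\beta\operatorname{Tr}[N^\top\nabla e_{j+1}(M)\,N]. \tag{12}$$

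On the convex set $\mathscr P_k$ we factorise
$$\theta_k=\theta_1\prod_{j=2}^k\frac{\theta_j}{\theta_{j-1}}.$$
All $k$ factors are positive, and they are concave by Lemmas 2 and 3 in the Appendix. Their geometric mean $\theta_k^{1/k}$ is therefore concave on $\mathscr P_k$, and on $\mathscr P$ by continuity.

The logarithms of the quotients are also concave, so (1) gives $\Delta_{\theta_k}\ge\Delta_{\theta_1}$. Along the segment from $\mu_1$ to $\mu_2$, Lemma 2 gives
$$-(\ln\theta_1)''\ge-\frac{\theta_1''}{\theta_1}\ge\beta\|\dot N\|^2,\qquad\dot N=\int u\,f(u)^\top\,\mathrm d\nu.$$
Since $\|\dot N\|^2=\iint c\,\kappa(c)\,\mathrm d\nu\,\mathrm d\nu$, this proves (11).

If $\dot N=0$, then $\nu$ annihilates every even polynomial in $u$, including constants because $\ell(\nu)=0$. By the Stone-Weierstrass theorem, its image in projective space is zero. The map $x\mapsto\pm u(x)$ is a homeomorphism onto an open subset of that space, so $\nu=0$. ∎

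The double integral in (11) is a squared maximum mean discrepancy [7]. By (12), $\theta_k$ can be computed from two matrices of size $d+1$, namely $M$ and
$$NN^\top=\iint\kappa(c(x,y))\,u(x)u(y)^\top\,\mu(\mathrm dx)\,\mu(\mathrm dy).$$
For an empirical measure, only sums over pairs of observations are needed, whatever the value of $k$. The functional is invariant under rotations about the origin, but not under shifts.

### 4.2. Order $k+1$ at the exponent $1/(k+1)$

The remaining two examples are applications of classical facts about the intrinsic volumes $V_j$ of convex bodies [14, Chapters 5 and 7]:

- For a zonotope, $V_j(\sum_i[0,a_i])=\sum_{i_1<\dots<i_j}\|a_{i_1}\wedge\dots\wedge a_{i_j}\|$.
- $V_j$ is increasing under inclusion, strictly so on bodies of dimension at least $j$.
- $V_j^{1/j}$ is concave under Minkowski combinations. For $j\ge2$ and two bodies of dimension at least $j$, the concavity is strict unless they are homothetic.

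Take $\phi(x_0,\dots,x_k)=\|\hat x_0\wedge\dots\wedge\hat x_k\|$, which detects dimension $k$. For $\mu\in\mathscr F$,
$$\psi(\mu)=(k+1)!\,V_{k+1}(\hat Z_\mu),\qquad\hat Z_\mu=\sum_x\mu(\{x\})\,[0,\hat x].$$
Here $\hat Z_\mu$ is the lift zonoid, whose volume was used as a measure of dispersion by Koshevoy and Mosler [8]. Mixtures of measures correspond to Minkowski combinations of lift zonoids.

A zonotope determines its pairwise non-parallel generating segments up to translation, and the weights of $\mu$ sum to one. Distinct measures therefore have non-homothetic lift zonoids. So $\psi^{1/(k+1)}$ is concave on $\mathscr F$ and strictly concave on $\mathscr F_k$. By (1), $\psi$ is separating. The threshold in Theorem 3 is thus exact.

### 4.3. A shift-invariant kernel of order $2k$

For independent $X_i,X_i'\sim\mu$, let
$$\psi(\mu)=\mathsf E\|(X_1-X_1')\wedge\dots\wedge(X_k-X_k')\|.$$
After symmetrisation of the kernel, this is an integral measure of order $2k$. It detects dimension $k$ and is invariant under shifts and rotations.

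For $\mu\in\mathscr F$ we have $\psi(\mu)=k!\,V_k(Z_\mu)$, where $Z_\mu$ is the zonotope with support function
$$v\longmapsto\tfrac12\,\mathsf E|v^\top(X_1-X_1')|=\int F_v(t)[1-F_v(t)]\,\mathrm dt,$$
and $F_v$ is the distribution function of $v^\top X_1$. The integral is strictly concave in $F_v$. Hence, for $0<\alpha<1$,
$$Z_{(1-\alpha)\mu_1+\alpha\mu_2}\supseteq(1-\alpha)Z_{\mu_1}+\alpha Z_{\mu_2}.$$
By the Cramér-Wold theorem, the inclusion is strict when $\mu_1\ne\mu_2$. The facts listed in Section 4.2 now show that $\psi^{1/k}$ is concave on $\mathscr F$ and strictly concave on $\mathscr F_k$, so $\psi$ is separating.

If shift-invariance is added to the requirements of Theorem 1(ii), the least order therefore lies between $k+2$ and $2k$. It equals four for $k=2$, and we do not know its value for $k\ge3$.

## Appendix

We keep the notation of Section 4.1. The first lemma treats the factor $\theta_1$.

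**Lemma 2.** *Let $\mu_1,\mu_2\in\mathscr P$, $\nu=\mu_2-\mu_1$ and $\dot N=\int u\,f(u)^\top\mathrm d\nu$. Along the segment $\mu=\mu_1+\alpha\nu$, $0\le\alpha\le1$, we have $-\theta_1''\ge\beta\,\theta_1\|\dot N\|^2$.*

*Proof.* Since $\operatorname{Tr}M=1$, formula (12) becomes
$$\theta_1=\tfrac12(1-\|M\|^2)-\beta\operatorname{Tr}[N^\top(I-M)N].$$
With $\dot M=\int uu^\top\mathrm d\nu$, differentiation gives
$$-\theta_1''=\|\dot M\|^2+2\beta\operatorname{Tr}[\dot N^\top(I-M)\dot N]-4\beta\operatorname{Tr}[N^\top\dot M\dot N]=\int R(u)\,\mathrm d\mu,$$
where, for a unit vector $v$ and $\Pi_v=I-vv^\top$,
$$R(v)=\|\dot M\|^2+2\beta\|\Pi_v\dot N\|^2-4\beta\,v^\top\dot M\dot Nf(v).$$

Fix $v$, and put $b=\|\Pi_v\dot N\|$ and $m_i=\int(v^\top u)^{2i}\,\mathrm d\nu$. The $m_i$ are bounded and $m_0=0$. The $i$-th block of $\Pi_v\dot N$ is the tensor
$$\sqrt{\omega_i}\int(\Pi_vu)\otimes u^{\otimes(2i+1)}\,\mathrm d\nu.$$
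Its inner product with $\Pi_v\otimes v^{\otimes2i}$, a tensor of norm $\sqrt d$, equals $\sqrt{\omega_i}\,(m_i-m_{i+1})$. Therefore
$$\sum_i\omega_i(m_{i+1}-m_i)^2\le d\,b^2.$$
Since $m_0=0$ and $\sum_{l\ge i}\omega_l=2\omega_i$, we also have
$$v^\top\dot Nf(v)=\sum_i\omega_im_{i+1}=2\sum_i\omega_i(m_{i+1}-m_i).$$
As $\sum_i\omega_i=1$, the square of this quantity is at most $4db^2$. Together with $\|\Pi_v\dot Nf(v)\|\le b$, this gives $\|\dot Nf(v)\|^2\le(4d+1)b^2$. Hence
$$R(v)\ge\|\dot M\|^2-4\beta\sqrt{4d+1}\,\|\dot M\|\,b+2\beta b^2\ge\big[2\beta-4\beta^2(4d+1)\big]b^2=\beta b^2.$$

Let $\lambda\le1$ be the largest eigenvalue of $M$. Integration with respect to $\mu$ gives
$$-\theta_1''\ge\beta\operatorname{Tr}[\dot N^\top(I-M)\dot N]\ge\beta(1-\lambda)\|\dot N\|^2.$$
The result follows because $\theta_1\le(1-\lambda^2)/2\le1-\lambda$. ∎

The second lemma is of the type proved in [9] for elementary symmetric functions and in [2] for hyperbolic polynomials. We give a direct proof.

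**Lemma 3.** *For $2\le j\le k$, the quotient $\theta_j/\theta_{j-1}$ is concave on $\mathscr P_k$.*

*Proof.* By weak continuity, it is enough to consider measures on a finite set $\{x_1,\dots,x_n\}$. Put $u_i=u(x_i)$ and $f_i=f(u_i)$. We may regard the $f_i$ as unit vectors of a finite-dimensional real space. For $z\in\mathbb C^n$, let
$$\ell=\sum_iz_i,\qquad M=\sum_iz_iu_iu_i^\top,\qquad N=\sum_iz_iu_if_i^\top,$$
and define
$$\Theta_r(z)=\ell\,e_{r+1}(M)-\beta\operatorname{Tr}[N^\top\nabla e_{r+1}(M)N],\qquad-1\le r\le d.$$
The polynomial $\Theta_r$ is homogeneous of degree $r+2$, and for $r\ge1$ it equals $\theta_r$ on probability vectors. Expanding $\det(M+sI)$ and its gradient in powers of $s$ gives
$$\sum_{r=-1}^ds^{d-r}\Theta_r(z)=\det(M+sI)\,\big\{\ell-\beta\operatorname{Tr}[N^\top(M+sI)^{-1}N]\big\}. \tag{13}$$

Suppose that $s$ and all the $z_i$ have positive imaginary parts. The symmetric matrix $M+sI$ then has a positive definite imaginary part, so it is invertible. With $B=(M+sI)^{-1}N$ and Hermitian norms, expansion of the squares gives
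$$\ell-\operatorname{Tr}[N^\top B]=\sum_iz_i\|f_i-B^\top u_i\|^2+s\|B\|^2.$$
The factor in braces in (13) is $(1-\beta)\ell$ plus $\beta$ times this expression, so its imaginary part is positive. Thus (13) does not vanish.

For such $z$, the polynomial (13) in $s$ therefore factorises as $\ell\prod_{i=1}^{d+1}(s+\rho_i)$ with all $\operatorname{Im}\rho_i\ge0$. Writing $e_r(\rho)$ for the elementary symmetric functions of the $\rho_i$, we have $\Theta_r(z)=\ell\,e_{r+1}(\rho)$.

By the Gauss-Lucas theorem, an elementary symmetric function does not vanish when all its variables lie in the open upper half-plane. Apply this to $e_{j+1}(\rho,t)=e_{j+1}(\rho)+t\,e_j(\rho)$. It gives $\operatorname{Im}[e_{j+1}(\rho)\overline{e_j(\rho)}]\ge0$ when all $\operatorname{Im}\rho_i>0$, and by continuity when all $\operatorname{Im}\rho_i\ge0$. Consequently $Q=\Theta_j/\Theta_{j-1}$ has a non-negative imaginary part, wherever it is defined, when all $\operatorname{Im}z_i>0$.

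Now let $p$ be a vector of positive weights with $\Theta_{j-1}(p)>0$, and let $h\in\mathbb R^n$. The real rational function $t\mapsto Q(tp+h)$ has a non-negative imaginary part in the upper half-plane. Its partial fraction expansion therefore has the classical form
$$Q(tp+h)=at+b-\sum_i\frac{c_i}{t-t_i},$$
with $a$, $b$ and the $t_i$ real, and all $c_i>0$. Since $Q$ is homogeneous of degree one,
$$Q(p+\alpha h)=a+b\alpha-\alpha^2\sum_i\frac{c_i}{1-\alpha t_i}.$$
The second derivative at $\alpha=0$ is $-2\sum_ic_i\le0$, which proves concavity. ∎
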